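\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb,amsthm,mathrsfs,enumerate}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{sass}{Standing Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\sC}{\mathscr{C}}
\newcommand{\sS}{\mathscr{S}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ol}{\overline}
\newcommand{\ul}{\underline}

\begin{document}

\title{A Short Solution of the Merton Problem with Transaction Costs and Recursive Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
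Herdegen, Hobson and Tse solved the infinite-horizon investment-consumption problem for an Epstein--Zin agent who pays proportional costs to trade one Black--Scholes asset with non-zero risk premium. They assume that risk aversion and the elasticity of intertemporal complementarity are both below one or both above one. Their theorem decides when the problem is well posed, and then gives the value function and an optimal strategy.

We give a short, self-contained proof of this theorem under the same assumptions. The free boundary problem becomes one monotone initial value problem on the real line, which is solved by truncation, without a classification of phase portraits. The verification needs one comparison principle, which follows from It\^o's formula for a single convex function.
\end{abstract}

\section{Introduction}

How should an agent divide wealth between consumption, a bank account and a risky asset? For power utility in a frictionless Black--Scholes market, Merton~\cite{Merton} found that fixed proportions of wealth should be consumed and invested. Two modifications make the model more realistic, and much harder. One is to charge for trading. The other is to use the recursive preferences of Epstein and Zin~\cite{EZ}, in the continuous-time form of Duffie and Epstein~\cite{DE}, so that the risk aversion $R$ may differ from the elasticity of intertemporal complementarity $S$.

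With proportional costs and additive utility, Magill and Constantinides~\cite{MC} predicted that the agent trades only on the boundary of a wedge. Davis and Norman~\cite{DN} and Shreve and Soner~\cite{SS} proved this under restrictions on the parameters. Choi et al~\cite{CSZ} and Hobson et al~\cite{HTZ} reduced the problem to a first order ODE with two free boundaries and an integral constraint, and determined when it is well posed. The ODE has a singular point, through which the relevant solution may have to pass, and its analysis is divided into regimes; the arXiv version of \cite{HTZ} lists ten.

For Epstein--Zin utility, Melnyk et al~\cite{MMS} treated small costs. Herdegen, Hobson and Tse~\cite{HHT} then covered all levels of cost, assuming that $\theta=(1-R)/(1-S)$ is positive and that the risk premium is non-zero. Their main result \cite[Theorem 5.18]{HHT} says that, when the round-trip cost lies in an explicit range, the candidate built from the ODE is the value function and a reflecting strategy is optimal. Outside this range the problem is ill posed \cite[Proposition 5.19]{HHT}. The proof refers to \cite{HTZ} for the analysis of the ODE. The verification has four cases, according to the signs of $1-R$ and $1-\theta$, and draws on the existence, comparison and approximation theory of Herdegen, Hobson and Jerome~\cite{HHJ2,HHJ3}. We know of no other proof. Recent related papers concern either Epstein--Zin utility without transaction costs (Bayraktar and Lawless~\cite{BL}, Tai~\cite{Tai}) or additive utility with two costly assets (Jeon et al~\cite{JKO}).

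We reprove both results of \cite{HHT}, under the same assumptions, as Theorems~\ref{thm:main} and~\ref{thm:ill}. The construction of the candidate is included. There are four simplifications.
\begin{enumerate}[(a)]
\item First, one equation describes the purchase, no-transaction and sale regions together. We integrate it outwards from the all-cash portfolio, and in this direction solutions contract. A truncated equation has a solution regardless of the singular point, and one barrier shows that the truncation is never active. The location of the Merton ratio plays no part.
\item Second, we reflect the ratio of cash to stock. The self-financing condition is then an application of the product rule, and the shadow price need not be differentiated twice.
\item Third, the function $((x^{1/p}-y^{1/p})^+)^p$, with $p=\theta+2$, gives a comparison principle for every $\theta>0$. It identifies the utility of the candidate and bounds the utility of its competitors. We need no existence theorem for utility processes and no limits of such processes.
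\item Fourth, all ill-posed problems are treated by comparison with well-posed ones having a different cost or discount rate. Even the frictionless solution is not used.
\end{enumerate}

Several ingredients are borrowed. The ODE and the shooting method come from \cite{CSZ,HTZ}. The shadow fraction of wealth and the form of the candidate come from \cite{HHT}, and the cash-to-stock ratio appears already in \cite{DN}. Adding a small multiple of the candidate strategy to a competitor is the device of Herdegen et al~\cite{HHJ0}, also used in \cite{HHT}. Taking a root of the unknown is familiar for recursive utility \cite{DE}, and our comparison principle is in the spirit of uniqueness results for sublinear elliptic equations \cite{BO}.

From \cite{HHJ2,HHJ3} we take only the meaning of the utility of a consumption stream. Apart from standard stochastic calculus, the proofs use two classical results.
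\begin{itemize}
\item \emph{Carath\'eodory's theorem} \cite[Chapter 2]{CL}. If $g(q,N)$ is measurable in $q$, continuous in $N$, and bounded in modulus by a locally integrable function of $q$, then $N'=g(q,N)$ has a locally absolutely continuous solution on $\R$ through any given point.
\item \emph{Tanaka's theorem} \cite[Theorem 4.1]{Tanaka}. An SDE with Lipschitz coefficients on a compact interval, reflected at the endpoints, has a pathwise unique strong solution.
\end{itemize}

Section~\ref{sec:sdu} introduces the preferences and the comparison principle. Section~\ref{sec:heur} describes the market and motivates the initial value problem. Section~\ref{sec:rig} states the results and Section~\ref{sec:conc} concludes. The proofs are in the appendix.

\section{Epstein--Zin stochastic differential utility}
\label{sec:sdu}

We work on a filtered probability space satisfying the usual conditions, with $\cF_0$ trivial, which carries an $(\cF_t)$-Brownian motion $B$. Fix $R,S\in(0,\infty)\setminus\{1\}$ and $\delta\in\R$, and put $\theta=\frac{1-R}{1-S}$ and $\rho=1-\frac1\theta$.

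\begin{sass}
$\theta>0$; that is, $R$ and $S$ lie on the same side of $1$.
\end{sass}

A \emph{consumption stream} is a progressively measurable process $C$ with values in $[0,\infty)$. In terms of $W=(1-R)V\ge0$, the equation for its utility process $V$ is
\begin{equation}\label{eq:sdu}
W_t=\E\Big[\int_t^\infty a^C_sW_s^\rho\dd s\,\Big|\,\cF_t\Big],
\qquad a^C_t:=\theta e^{-\delta t}C_t^{1-S}\in[0,\infty].
\end{equation}

\begin{defn}
Let $W$ be adapted and c\`adl\`ag, with values in $[0,\infty)$. It is a \emph{solution} for $C$ if \eqref{eq:sdu} holds. It is a \emph{subsolution} (\emph{supersolution}) for $C$ if $W+\int_0^\cdot a_s^CW_s^\rho\dd s$ is finite and equals a local martingale plus (minus) a nondecreasing process. It is \emph{positive} if $W_t>0$ a.s.\ for each $t$.
\end{defn}

Thus $W$ is a supersolution exactly when $W+\int_0^\cdot a_s^CW_s^\rho\dd s$ is a supermartingale. It remains one if $a^C$ is decreased. A solution is both a subsolution and a supersolution.

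The utility $V^C$ is selected as in \cite{HHT}.
\begin{itemize}
\item If $\theta\le1$, every stream is \emph{eligible}, and $V^C$ is the generalised utility process. This means that $(1-R)V^C$ is the smallest supersolution when infinite values are allowed \cite[Theorem 6.5]{HHJ2}.\footnote{In \cite{HHJ2} supersolutions need only have right limits. Passing to these limits gives a c\`adl\`ag supersolution which is no larger, so the infimum is the same.} In particular, with $\inf\emptyset=\infty$,
\begin{equation}\label{eq:inf}
(1-R)V_0^C=\inf\{W_0: W\text{ is a supersolution for }C\}.
\end{equation}
\item If $\theta>1$, a solution is \emph{proper} \cite{HHJ3} if, for each $t$, $W_t>0$ a.s.\ on the event $\{\E[\int_t^\infty e^{-\delta\theta s}C_s^{1-R}\dd s\,|\,\cF_t]>0\}$. A stream is \emph{eligible} if it is right-continuous and has exactly one proper solution $W$, and then $V^C=W/(1-R)$.
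\end{itemize}

\begin{rem}\label{rem:pos}
Suppose that $R>1$ or that $C$ is strictly positive, so that $a^C>0$. If $\theta>1$, then proper means positive. If $\theta\le1$, then $\rho\le0$ and every supersolution is positive, because $W_t\ge\E[\int_t^\infty a_s^CW_s^\rho\dd s\,|\,\cF_t]>0$.
\end{rem}

\begin{prop}[Comparison]\label{prop:comp}
Let $\ul W$ be a subsolution and $\ol W$ a positive supersolution for $C$. Suppose that $\ul W$ is bounded above by a constant multiple of a solution for some consumption stream. Then $\ul W\le\ol W$.
\end{prop}

Together with Remark~\ref{rem:pos}, this gives at once the following way to recognise a utility process.

\begin{cor}\label{cor:ident}
Let $C$ be strictly positive and right-continuous, and let $W$ be a positive solution for $C$. Then $C$ is eligible and $V^C=W/(1-R)$.
\end{cor}

\section{Problem with friction: notation and heuristics}
\label{sec:heur}

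\subsection{The market}

Cash earns interest at rate $r\in\R$. The risky asset satisfies $\mathrm dY=Y(\mu\dd t+\sigma\dd B)$, where $Y_0=y>0$, $\mu\in\R$ and $\sigma>0$. Put $\lambda=(\mu-r)/\sigma$. Shares are bought at $\gamma^\uparrow Y$ and sold at $Y/\gamma^\downarrow$, where $\gamma^\uparrow,\gamma^\downarrow\ge1$.

\begin{sass}
$\lambda\ne0$ and $\xi:=\gamma^\uparrow\gamma^\downarrow>1$.
\end{sass}

Replacing $Y$ by $Y/\gamma^\downarrow$, we may take the bid price to be $Y$ and the ask price to be $\xi Y$. An agent who starts with cash $x$ and $\phi$ shares chooses a consumption stream $C$ and adapted, right-continuous, nondecreasing processes $\Phi^\uparrow,\Phi^\downarrow$, which vanish at time $0-$. The number of shares is $\Phi=\phi+\Phi^\uparrow-\Phi^\downarrow$. The cash $X$ and the stock position $\Pi=\Phi Y$ start at time $0-$ from $(x,\pi)$, where $\pi=\phi y$, and satisfy
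\begin{equation}\label{eq:dyn}
\mathrm dX=(rX-C)\dd t-\xi Y\dd\Phi^\uparrow+Y\dd\Phi^\downarrow,\qquad
\mathrm d\Pi=\Pi(\mu\dd t+\sigma\dd B)+Y\dd\Phi.
\end{equation}
The strategy is \emph{admissible}, and $C$ is \emph{attainable}, if $(X,\Pi)$ stays in the solvency cone
\[
\sS=\{(x,\pi):x+\pi\ge0,\ x+\xi\pi\ge0\}.
\]
We allow simultaneous purchases and sales, so that admissible strategies can be added. This creates no new attainable streams, since netting trades only increases cash. Note that a block trade changes the position by an element of $-\sS$.

Throughout, the initial position lies in the interior $\sS^\circ$. Let $\sC^*(x,\pi)$ be the set of attainable, eligible streams. The problem is to maximise $V^C_0$ over $\sC^*(x,\pi)$.

Put $\beta=\frac{1-S}{S}$, $D=\frac12\beta\sigma^2$, $q_M=\frac{\lambda}{R\sigma}\neq0$ and $w(q)=q(1-q)$. The two quadratics of \cite{HHT} are
\begin{equation}\label{eq:m}
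m(q)=\frac\delta S-\beta\Big(r+\lambda\sigma q-\frac{R\sigma^2}2q^2\Big)=m(q_M)+RD(q-q_M)^2,\qquad \ell=m+Dw.
\end{equation}
On either side of $S=1$, the function $m/D$ is strictly convex, and $\ell$ is strictly concave because $(R-1)D<0$.

\subsection{Solution ansatz}

This subsection is motivation only. We look for a value function $e^{-\delta\theta t}u(x,\pi)^{1-R}/(1-R)$ with $u$ homogeneous of degree one. Write $\nabla u=e^N(1,\kappa)$. Then $\kappa$ is the relative shadow price, $z=x+\kappa\pi$ is shadow wealth and $u=e^Nz$. The best rate of consumption per unit of shadow wealth is $n=e^{-\beta N}$.

Following \cite{HHT}, regard $N$ and $\kappa$ as functions of the shadow fraction of wealth $q=\kappa\pi/z$. With $k=-\kappa'/\kappa$, differentiation gives $N'=qk$ and $-\pi^2u_{\pi\pi}/u=w^2k/(1+wk)$. Where the agent does not trade, the Bellman equation says that this last quantity equals $h=(n-m)/D$. Where the agent trades, $k=0$ and the Bellman inequality says that $h\le0$. So in all three regions we expect
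\begin{equation}\label{eq:key}
N'=qk,\qquad \frac{w^2k}{1+wk}=h^+ .
\end{equation}
Solving the second equation for $k$ gives an ODE on $\R$ in which no boundary appears.

\section{Problem with friction: rigorous statements}
\label{sec:rig}

\subsection{Well-posedness conditions}

\begin{defn}[{\cite[Definition 5.1]{HHT}}]
If $m$ has at most one zero, put $\ol\xi=1$. If it has zeros $q_-<q_+$, put
\[
\ol\xi=\exp\Big(-\int_{q_-}^{q_+}\frac{m}{w\ell}\dd q\Big),
\]
with $\ol\xi=\infty$ when the integral is not absolutely convergent. We say that $\xi$ is in the \emph{well-posedness range} if either
\begin{enumerate}[(a)]
\item $R<1$, $m(0)>0$, $m(1)>0$ and $\xi>\ol\xi$; or
\item $R>1$, $m(q_M)>0$ and $\xi<\ol\xi$.
\end{enumerate}
\end{defn}

\subsection{The free boundary problem}

For $q\notin\{0,1\}$ and $h\in\R$ define
\[
K(q,h)=\frac{h^+}{(w(q)^2-w(q)h^+)^+}\in[0,\infty],
\]
and set $K=0$ for $q\in\{0,1\}$. Away from these two values of $q$, the function $K$ is continuous into $[0,\infty]$, and $1/K=(w^2/h-w)^+$ when $h>0$. Hence $K$ is nondecreasing in $h$, and strictly increasing where it is positive and finite. Consider the initial value problem
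\begin{equation}\label{eq:ivp}
N'=qk\ \text{ a.e.\ on }\R,\quad N(0)=N_0,\qquad
\text{where } n=e^{-\beta N},\quad h=\frac{n-m}{D},\quad k=K(q,h).
\end{equation}
Its key property is that $\partial h/\partial N=-2n/\sigma^2<0$, whatever the sign of $\beta$.

Write $n_0=e^{-\beta N_0}$. We call $n_0>0$ \emph{feasible} if $h(0)<0$ and, in the case $S<1$, also $m(1)>0$. The condition $h(0)<0$ means $n_0<m(0)$ if $S<1$, and $n_0>m(0)$ if $S>1$.

\begin{lemma}\label{lem:ivp}
For feasible $n_0$, problem \eqref{eq:ivp} has a unique locally Lipschitz solution. The function $h$ is negative near $0$ and for large $|q|$, and $h(1)\le0$. The function $k$ is bounded. If $N_0\le\tilde N_0$ both give feasible values, then $0\le\tilde N-N\le\tilde N_0-N_0$ and $\tilde k\le k$.
\end{lemma}

The logarithm of the round-trip cost generated by this solution is $L(n_0):=\int_\R k\dd q<\infty$.

\begin{lemma}\label{lem:L}
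On the feasible set, $L$ is continuous, is nonincreasing as a function of $N_0$, and takes each positive value at most once. Moreover:
\begin{enumerate}[(a)]
\item if $n_0\to m(0)>0$ through feasible values, then $L\to\infty$;
\item if $n_0\downarrow0$ through feasible values, then $L\downarrow\log\ol\xi$ when $S<1$, and $L\uparrow\log\ol\xi$ when $S>1$;
\item if $S>1$ and $n_0\ge m(q_M)$, then $L=0$.
\end{enumerate}
\end{lemma}

By the intermediate value theorem, if $\xi$ is in the well-posedness range then exactly one $n_0$ satisfies
\begin{equation}\label{eq:H}
n_0\text{ is feasible}\quad\text{and}\quad L(n_0)=\log\xi>0. \tag{H}
\end{equation}
Indeed, for $S<1$ use (a) and (b). For $S>1$ use (c), together with (a) if $m(0)>0$ and with (b) if $m(0)\le0$. The construction and verification below depend only on \eqref{eq:H}.

\begin{prop}\label{prop:fbp}
Assume \eqref{eq:H}.
\begin{enumerate}[(a)]
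\item The set $\{h\ge0\}$ is an interval $[q_*,q^*]$, and
\begin{equation}\label{eq:fb1}
q_*<q^*,\quad q_M\in[q_*,q^*],\quad 0\notin[q_*,q^*],\quad n(q_*)=m(q_*),\quad n(q^*)=m(q^*).
\end{equation}
\item On $[q_*,q^*]$ the function $n$ is positive and continuously differentiable. On $[q_*,q^*]\setminus\{1\}$,
\begin{equation}\label{eq:fb2}
n\ne\ell,\qquad \frac{n-m}{w(\ell-n)}\ge0,\qquad n'=\frac{1-S}{S}\,\frac{n}{1-q}\,\frac{m-n}{\ell-n},
\end{equation}
and $\int_{q_*}^{q^*}\frac{n-m}{w(\ell-n)}\dd q=\log\xi$. These properties and \eqref{eq:fb1} determine $q_*$, $q^*$ and $n|_{[q_*,q^*]}$ uniquely. If $1\in[q_*,q^*]$, then $n(1)=m(1)$ and $n'(1)=m'(1)$, the derivative being taken within the interval.
\end{enumerate}
\end{prop}

Part (b) shows that we have solved the free boundary problem of \cite{HHT}. It is not needed to prove optimality.

\subsection{The candidate value function and candidate optimal strategy}

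Put $\kappa(q)=\exp\int_q^\infty k$. This function decreases from $\xi$ to $1$, and both $\kappa$ and $n$ are constant on each side of $[q_*,q^*]$. Put $v=w-h^+$, so that $v=(\ell-n)/D$ on $[q_*,q^*]$.

\begin{prop}\label{prop:u}
Assume \eqref{eq:H}. For $(x,\pi)\in\sS^\circ$ there is a unique $q=q(x,\pi)\in\R$ with
\begin{equation}\label{eq:q}
q=\kappa(q)\pi/z,\qquad\text{where } z:=x+\kappa(q)\pi>0.
\end{equation}
The functions $q$ and $u:=e^{N(q)}z=n(q)^{-1/\beta}z$ are $C^1$ on $\sS^\circ$, and $u$ is homogeneous of degree one. The derivative $u_{\pi\pi}$ exists and is continuous, and
\begin{equation}\label{eq:du}
\nabla u=e^{N(q)}(1,\kappa(q)),\qquad \pi q_\pi=v(q),\qquad \pi^2u_{\pi\pi}=-h^+(q)\,u.
\end{equation}
Moreover,
\begin{equation}\label{eq:mono}
u(b+b')\ge u(b)\qquad\text{for } b\in\sS^\circ,\ b'\in\sS.
\end{equation}
\end{prop}

For a strategy which stays in $\sS^\circ$, write $Q=q(X,\Pi)$ and $Z=X+\kappa(Q)\Pi$.

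\begin{prop}\label{prop:strat}
Assume \eqref{eq:H} and let $(x,\pi)\in\sS^\circ$.
\begin{enumerate}[(a)]
\item There is an admissible strategy $(\hat\Phi,\hat C)$ with the following properties. Its initial trade moves $q(x,\pi)$ to the nearest point of $[q_*,q^*]$ and leaves $u$ unchanged. Afterwards the position is continuous and stays in $\sS^\circ$, and $\hat Q\in[q_*,q^*]$. Shares are bought only when $\hat Q=q_*$ and sold only when $\hat Q=q^*$. Consumption is $\hat C=n(\hat Q)\hat Z$.
\item The process $\hat Q$ is the unique solution of
\begin{equation}\label{eq:Q}
\mathrm d\hat Q=\sigma v(\hat Q)\dd B+\hat Q\big(n(\hat Q)-(1-R)\sigma^2v(\hat Q)\big)\dd t+\mathrm dG^\uparrow-\mathrm dG^\downarrow,
\end{equation}
reflected by $G^\uparrow$ at $q_*$ and by $G^\downarrow$ at $q^*$, and $\hat\Phi=\hat\Phi_0\exp(G^\uparrow/q_*-G^\downarrow/q^*)$.
\end{enumerate}
\end{prop}

Again, part (b) serves only to identify our strategy with that of \cite[Theorem 5.13]{HHT}.

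\subsection{Verification argument}

\begin{prop}\label{prop:bound}
Assume \eqref{eq:H} and let $(x,\pi)\in\sS^\circ$.
\begin{enumerate}[(a)]
\item The process $\hat U_t=e^{-\delta\theta t}u(\hat X_t,\hat\Pi_t)^{1-R}$ is a positive solution for $\hat C$.
\item If $R<1$, $C$ is attainable and $\eps>0$, then $C$ has a positive supersolution with initial value at most $((1+\eps)u(x,\pi))^{1-R}$.
\item If $R>1$ and $C$ is attainable, then every positive supersolution $W$ for $C$ satisfies $W_0\ge u(x,\pi)^{1-R}$.
\end{enumerate}
\end{prop}

\begin{thm}\label{thm:main}
Suppose that $\theta>0$, $\lambda\ne0$ and $\xi>1$ is in the well-posedness range. Let $(x,\pi)\in\sS^\circ$, and let $n$, $\kappa$, $q=q(x,\pi)$ and $\hat C$ be constructed from the unique $n_0$ satisfying \eqref{eq:H}. Then $\hat C\in\sC^*(x,\pi)$, $V^{\hat C}=\hat U/(1-R)$, and
\[
\sup_{C\in\sC^*(x,\pi)}V_0^C=V_0^{\hat C}=\frac{(x+\kappa(q)\pi)^{1-R}}{1-R}\,n(q)^{-\theta S}.
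\]
\end{thm}

In the original units $\pi=\phi y/\gamma^\downarrow$, and the relative shadow price is $\kappa/\gamma^\downarrow\in[1/\gamma^\downarrow,\gamma^\uparrow]$.

\subsection{The ill-posed case}

\begin{thm}\label{thm:ill}
Suppose that $\theta>0$, $\lambda\ne0$ and $\xi>1$ is not in the well-posedness range. Let $(x,\pi)\in\sS^\circ$.
\begin{enumerate}[(a)]
\item If $R<1$, then $\sup_{C\in\sC^*(x,\pi)}V_0^C=\infty$.
\item If $R>1$, then no attainable stream has a positive supersolution. Hence $V_0^C=-\infty$ for all $C\in\sC^*(x,\pi)$. For $\theta>1$, where solutions are finite by definition, this means that $\sC^*(x,\pi)$ is empty.
\end{enumerate}
\end{thm}

\section{Concluding remarks}
\label{sec:conc}

The proof rests on two monotonicity properties: $k$ is nonincreasing in $N$, and $W^{\rho}/W$ is decreasing in $W$. Neither depends on the parameter regime, which is why so few cases arise.

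Little regularity is required. In particular we never use smooth fit of $n$, and this matters in one boundary case. If $q_*=1<q_M$, the right derivative of $n$ at $q_*$ is $m'(1)\neq0$, so $n$ has a corner there. Also, for $\theta>1$ our upper bound holds for every proper solution of every attainable stream, whether or not the stream is right-continuous or the solution unique.

We have not revisited the finer bounds on the trading boundaries, the small-cost expansions or the comparative statics in \cite{HHT}. As in that paper, $R=1$ and $S=1$ are excluded.

\appendix

\section{Proofs}

\subsection{The comparison principle}

\begin{proof}[Proof of Proposition~\ref{prop:comp}]
Let $p=\theta+2$, and for $x\ge0$ and $y>0$ put
\[
\psi(x,y)=\big((x^{1/p}-y^{1/p})^+\big)^p=y\,g(x/y),\qquad g(s)=\big((s^{1/p}-1)^+\big)^p.
\]
Since $g'(s)=((1-s^{-1/p})^+)^{p-1}$ is nondecreasing, $g$ is convex, and so is its perspective $\psi$. Since $p>2$, $\psi$ is $C^2$. Its gradient vanishes for $x\le y$. For $x>y$ we have $\psi_x=\psi^{1-1/p}x^{1/p-1}>0$, $\psi_y=-\psi^{1-1/p}y^{1/p-1}<0$ and, since $p>\theta$,
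\begin{equation}\label{eq:psi}
x^\rho\psi_x+y^\rho\psi_y=\psi^{1-1/p}\big(x^{1/p-1/\theta}-y^{1/p-1/\theta}\big)\le0.
\end{equation}

A nonnegative supermartingale stays at zero once it or its left limit vanishes. Hence $\ol W$ and $\ol W_-$ never vanish, and It\^o's formula applies to $\Psi=\psi(\ul W,\ol W)$. By convexity, its second order and jump terms are nondecreasing. By the signs of $\psi_x$ and $\psi_y$, its first order terms are the sum of a local martingale, a nondecreasing process and
\[
-\int_0^\cdot a^C\big(\ul W^\rho\psi_x+\ol W^\rho\psi_y\big)\dd t,
\]
which is nondecreasing by \eqref{eq:psi}. So $\Psi$ is a local martingale plus a nondecreasing process.

Now $0\le\Psi\le\ul W\le cW$ for a constant $c$ and a solution $W$. By \eqref{eq:sdu}, $W$ is dominated by a uniformly integrable martingale and $\E[W_T]\to0$. We may therefore remove the localisation, and obtain $\E[\Psi_t]\le\E[\Psi_T]\le c\,\E[W_T]\to0$ as $T\to\infty$. Thus $\Psi=0$.
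\end{proof}

\subsection{The free boundary problem}

For any locally Lipschitz $N$, the function $h=(e^{-\beta N}-m)/D$ satisfies
\begin{equation}\label{eq:dh}
h'=2R(q_M-q)-2\sigma^{-2}nN'\qquad\text{a.e.}
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:ivp}]
For two solutions we have $(\tilde N-N)(\tilde k-k)\le0$. Hence $(\tilde N-N)^+$ and $(\tilde N-N)^-$ are both nonincreasing as $q$ moves away from $0$ in either direction. This proves uniqueness and the last assertion.

For existence, fix $M>0$. Carath\'eodory's theorem gives a locally Lipschitz solution of
\[
N'=q\min\{K(q,h),M\},\qquad N(0)=N_0.
\]
Since $N\ge N_0$, we have $h\le(n_0-m)/D$. This bound is a strictly concave quadratic which is negative at $0$. So $h<0$ for large $|q|$, and on an interval $[-\eta,\eta]$ which does not depend on $M$.

We show that the truncation is inactive when $M$ is large. The set $O=\{1+Mw>0\}$ is an open interval with $[0,1]\subset O\subset(-1/M,1+1/M)$. On $O$ define the barrier
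\[
\Gamma=\frac{Mw^2}{1+Mw}=w-\frac{w}{1+Mw}>w-\frac1M,
\]
and let $E=\{q\in O:h(q)>\Gamma(q)\}$. For $q\notin\{0,1\}$, we have $K(q,h(q))>M$ if and only if $q\in E$. If $M>1/\eta$, then $E\subset(\eta,1+1/M)$. We need two estimates on $E$.

First, $\Gamma'=w'\,(1-(1+Mw)^{-2})\ge-1$. Indeed, both factors have modulus at most one when $0<q\le1$, and both are negative when $q>1$.

Second, $n\ge\nu$ for some $\nu>0$ and all large $M$. If $S>1$, then $n\ge n_0$. If $S<1$, then $n=m+Dh>\ell-D/M$ on $E$, and by concavity $\ell\ge\min\{m(0),m(1)\}>0$ on $[0,1]$. Half of this minimum will do for $\nu$.

By \eqref{eq:dh}, for large $M$ we now have
\[
(h-\Gamma)'\le2R|q_M|-2\sigma^{-2}\nu\eta M+1<0\qquad\text{a.e.\ on }E.
\]
But $h-\Gamma$ is positive on each component of $E$ and vanishes at its left endpoint. Hence $E$ is empty. So $N$ solves \eqref{eq:ivp}, $k\le M$, and $h(1)\le\Gamma(1)=0$.
\end{proof}

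\begin{proof}[Proof of Lemma~\ref{lem:L}]
Monotonicity and continuity follow from Lemma~\ref{lem:ivp} and dominated convergence. Suppose that $N_0<\tilde N_0$ give the same value of $L$. Then $\tilde k=k$ a.e., so $\tilde N-N$ is a positive constant and $\tilde h<h$. The strict monotonicity of $K$ forces $k=0$ a.e., so $L=0$.

(a) Here $N_0$ decreases to a finite limit. So $N$ decreases and $k$ increases, and we use the same letters for the limits. Suppose that $L$ stays bounded. By monotone convergence $k$ is integrable, $k=K(q,h)$, and $N(q)-N(0)=\int_0^qsk(s)\dd s=o(q)$ as $q\to0$. Since now $h(0)=0$, it follows that $h(q)=2Rq_Mq+o(q)$. On one side of $0$ this gives
\[
k\ge\frac{h}{w^2+|w|h}\ge\frac{c}{|q|}
\]
for some $c>0$ and all small $|q|$. This contradicts integrability.

(b) Let $k_0=K(q,-m/D)$. If $S<1$, then $0<n\le n_0$, so $k\downarrow k_0$ and $L\downarrow\int k_0$. If $S>1$, then $k$ increases and $k\le k_0$. If $L$ is unbounded, it follows that $\int k_0=\infty$. If $L$ is bounded, then $N(q)\le N_0+|q|L\to-\infty$, so $n\to0$ and $k\uparrow k_0$. Either way $L\uparrow\int k_0$.

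It remains to see that $\int k_0=\log\ol\xi$. If $m$ has at most one zero, then $k_0=0$. Otherwise $k_0$ vanishes off $(q_-,q_+)$, and a.e.\ on this interval
\[
k_0=\frac{-m/D}{(w\ell/D)^+}\ge\Big|\frac m{w\ell}\Big|.
\]
At $q_\pm$ we have $\ell=Dw$. If $w\ell$ has no zero in $[q_-,q_+]$, then $w\ell/D$ is therefore positive throughout, and $k_0=-m/(w\ell)$. If $w\ell$ has such a zero, then $m/(w\ell)$ has a pole there and both sides are infinite. This is so even at an endpoint, where $w$ and $\ell$ would both vanish while the zero of $m$ is simple.

(c) The constant $N_0$ solves \eqref{eq:ivp}, with $h\le0$.
\end{proof}

We record two consequences of the proof of (b). If $m$ has two zeros, then $\ol\xi>1$. If $S>1$ and $m(0)\ge0$, then $m$ has two zeros and $0\in[q_-,q_+]$, so $\ol\xi=\infty$.

\begin{proof}[Proof of Proposition~\ref{prop:fbp}]
(a) On each component of $\{h<0\}$, $N$ is constant, so $h'=2R(q_M-q)$ and $h$ is concave. A concave function which vanishes at both ends of an interval cannot be negative inside it, so no component is bounded. By Lemma~\ref{lem:ivp}, $\{h\ge0\}$ is thus a compact interval which excludes $0$. It has non-empty interior because $L>0$, and $h$ vanishes at its ends. Finally, $h'(q_*-)\ge0\ge h'(q^*+)$ gives $q_*\le q_M\le q^*$.

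(b) On $[q_*,q^*]\setminus\{1\}$ we have $h\ge0$ and $k<\infty$. Hence $w(w-h)>0$ and $k=\frac{h}{w(w-h)}=\frac{n-m}{w(\ell-n)}$. Since $n'=-\beta qkn$, this gives \eqref{eq:fb2} and the integral condition.

Suppose that $1\in[q_*,q^*]$. Then $h(1)=0$, so $m(1)=n(1)>0$. As $q\to1$ within the interval, $j:=h/(1-q)^2=q^2k/(1+wk)$ is bounded and $k-j\to0$. In the variable $s=1/(1-q)$, equation \eqref{eq:dh} gives
\[
\frac{\mathrm dj}{\mathrm ds}=h'+2(1-q)j=2R(q_M-1)-\frac{2m(1)}{\sigma^2}\,j+o(1)\qquad(|s|\to\infty).
\]
By variation of constants, a bounded solution tends to $R\sigma^2(q_M-1)/m(1)$. (For $s\to+\infty$ integrate from a finite point; for $s\to-\infty$ integrate from $-\infty$.) So $n'=-\beta qkn\to m'(1)$, and $n$ is $C^1$ on $[q_*,q^*]$.

Conversely, take any triple with the stated properties, and put $h=(n-m)/D$. The function $w(w-h)$ has no zero in $[q_*,q^*]\setminus\{1\}$. Each component of this set contains $q_*$ or $q^*$, where $w(w-h)=w^2$. So $w(w-h)>0$, and \eqref{eq:fb2} gives $h\ge0$. Extend $n$ by constants. Since $q_*\le q_M\le q^*$, we have $h<0$ outside the interval. The extension therefore solves \eqref{eq:ivp} and satisfies \eqref{eq:H}, and it is unique by Lemmas~\ref{lem:ivp} and~\ref{lem:L}.
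\end{proof}

\subsection{The candidate value function and candidate optimal strategy}

\begin{proof}[Proof of Proposition~\ref{prop:u}]
The function $k$ is bounded, and continuous except possibly where $w=0$. Hence $1+wk$ is continuous on $\R$. The definition of $K$ shows that it is positive and that $v=w/(1+wk)$. It follows that $\zeta(q):=\kappa(q)(1-q)/q$ is $C^1$ on $\R\setminus\{0\}$, with
\begin{equation}\label{eq:zeta}
\zeta'=-\kappa\,(1+wk)/q^2<0.
\end{equation}
It maps $(0,\infty)$ onto $(-1,\infty)$, and $(-\infty,0)$ onto $(-\infty,-\xi)$. These are the ranges of $x/\pi$ on the parts of $\sS^\circ$ where $\pi>0$ and $\pi<0$ respectively.

We have $z>0$ because $\kappa\in[1,\xi]$. For $\pi\ne0$, equation \eqref{eq:q} says that $\zeta(q)=x/\pi$. So it has a unique solution, which is $C^1$, has the sign of $\pi$, and satisfies $\pi q_\pi=-\zeta/\zeta'=v$. For $\pi=0$ the solution is $q=0$. Since $N$ and $\kappa$ are constant near $0$, near $\{\pi=0\}$ we have $q=\kappa(0)\pi/(x+\kappa(0)\pi)$ and $u$ is linear.

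Where $x\ne0$ we have $q\neq1$, and the derivative of $e^{N(q)}(x+\kappa(q)\pi)$ with respect to $q$ is $e^Nk(qz-\kappa\pi)=0$. This gives the formula for $\nabla u$ off the ray $\{x=0\}$. Both $u$ and this formula are continuous across the ray, so $u$ is $C^1$ on $\sS^\circ$. In particular $\pi u_\pi=qu$, and the right side is $C^1$. Differentiating it shows that $u_{\pi\pi}$ is continuous and that $\pi^2u_{\pi\pi}=(v+q^2-q)u=-h^+u$. Finally, \eqref{eq:mono} holds because $(1,\kappa)\cdot b'\ge0$ for $b'\in\sS$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:strat}]
We omit the hats.

(a) Let $q$ and $z$ be as in \eqref{eq:q}, and let $Q_0$ be the point of $[q_*,q^*]$ nearest to $q$. Put $(X_0,\Pi_0)=z\,(1-Q_0,\,Q_0/\kappa(Q_0))$ and $\Phi_0=\Pi_0/y$. The functions $\kappa$ and $N$ take the same values at $q$ and $Q_0$. So this is a purchase at the ask price if $q<q_*$, a sale at the bid price if $q>q^*$, and no trade otherwise, and $u$ is unchanged.

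On $I=[\zeta(q^*),\zeta(q_*)]$ define $f$ by $f(\zeta(q))=n(q)\kappa(q)/q$. It is Lipschitz, by \eqref{eq:zeta} and because $0\notin[q_*,q^*]$. Tanaka's theorem gives a continuous process $\Xi$ in $I$ with $\Xi_0=\zeta(Q_0)$ and
\[
\mathrm d\Xi=\big((r-\mu+\sigma^2)\Xi-f(\Xi)\big)\dd t-\sigma\Xi\dd B-\mathrm dA.
\]
Here $A$ is continuous and of finite variation; it increases only when $\Xi=\zeta(q_*)$ and decreases only when $\Xi=\zeta(q^*)$. Define
\[
Q=\zeta^{-1}(\Xi),\qquad\Phi=\Phi_0\exp\int_0^\cdot\frac{Q}{\kappa(Q)}\dd A,\qquad\Pi=\Phi Y,\qquad X=\Xi\Pi,\qquad C=f(\Xi)\Pi.
\]
Since $\Phi$ has the sign of $Q$, we have $(X,\Pi)\in\sS^\circ$, $Q=q(X,\Pi)$ and $C=n(Q)Z>0$. For the same reason, $\Phi$ increases only at $q_*$ and decreases only at $q^*$. As $\Xi Q/\kappa(Q)=1-Q$, the product rule gives
\[
\mathrm dX=(rX-C)\dd t-\Pi\dd A+(1-Q)\Pi\dd A=(rX-C)\dd t-\kappa(Q)Y\dd\Phi.
\]
This is \eqref{eq:dyn}, because $\kappa(q_*)=\xi$ and $\kappa(q^*)=1$.

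(b) By Proposition~\ref{prop:fbp}(b), $v$ is $C^1$ on $[q_*,q^*]$. On the corresponding closed wedge, \eqref{eq:zeta} and \eqref{eq:du} give the continuous derivatives
\[
zq_x=-\frac q{1+wk},\qquad\pi q_\pi=v,\qquad\pi^2q_{\pi\pi}=v(v'-1).
\]
Since $X$ has finite variation, this suffices for It\^o's formula. (To obtain a function on an open set, continue $\zeta^{-1}$ beyond $I$ by its Taylor polynomial, of order two at a non-zero endpoint and of order one at an endpoint $0$.) By \eqref{eq:dh}, $\frac12\sigma^2(v'-1)=nqk-\lambda\sigma-(1-R)\sigma^2q$ for $q\neq1$, while $v(1)=0$. So $Q$ has volatility $\sigma v$ and drift
\[
\lambda\sigma v+\frac{nq}{1+wk}+\frac{\sigma^2}2v(v'-1)=nq-(1-R)\sigma^2qv.
\]
The trading term is $(q_\pi-\kappa q_x)Y\dd\Phi=\frac{Q}{1+wk}\frac{\mathrm d\Phi}{\Phi}$. It equals $Q\dd\Phi/\Phi$, because $wk=0$ at $q_*$ and $q^*$. This gives \eqref{eq:Q} and the formula for $\Phi$. Uniqueness follows from Tanaka's theorem.
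\end{proof}

\subsection{Verification argument}

\begin{proof}[Proof of Proposition~\ref{prop:bound}]
Consider any strategy for which $(X,\Pi)$ and its left limits stay in $\sS^\circ$, and $C$ is bounded below by a strictly positive continuous process. Let $F=u^{1-R}$, $U_t=e^{-\delta\theta t}F(X_t,\Pi_t)$ and $c=C/Z$. By \eqref{eq:du} and the identity $u=n^{-1/\beta}z$,
\[
\nabla F=\frac{(1-R)F}{z}\,(1,\kappa),\qquad
\pi^2F_{\pi\pi}=-(1-R)F\,(Rq^2+h^+),\qquad
a^CU^\rho=\theta c^{1-S}n^SU.
\]
As $X$ has finite variation, It\^o's formula requires no other derivatives. The coefficient of $\mathrm dt$ in $\mathrm dU$, divided by $(1-R)U$, is
\[
-\frac{\delta}{1-S}+r+\lambda\sigma Q-\frac{\sigma^2}2(RQ^2+h^+)-c
=-\frac m\beta-\frac{\sigma^2}2h^+-c
=-\frac n\beta-\frac{\sigma^2}2h^--c,
\]
where $m$, $n$ and $h$ are evaluated at $Q$. Therefore
\begin{equation}\label{eq:ito}
\frac{\mathrm dU+a^CU^\rho\dd t}{1-R}=\sigma QU\dd B-U\Big(\Lambda+\frac{\sigma^2}2h^-\Big)\dd t-\mathrm dJ,
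\qquad\Lambda:=c+\frac{Sn-c^{1-S}n^S}{1-S},
\end{equation}
where $J$ collects the effects of trading.

As a function of $c$, $\Lambda$ is convex, and it vanishes together with its derivative at $c=n$. So $\Lambda\ge0$. The continuous part of $J$ is given by
\[
\mathrm dJ^{\mathrm c}=\frac{UY}{Z}\big((\xi-\kappa(Q))\dd\Phi^{\uparrow,\mathrm c}+(\kappa(Q)-1)\dd\Phi^{\downarrow,\mathrm c}\big)\ge0.
\]
The jumps of $J$ are those of $-U/(1-R)$, which are nonnegative by \eqref{eq:mono}. Hence $U$ is a supersolution for $C$ if $R<1$, and a subsolution if $R>1$.

(a) For the candidate, $\Lambda$, $h^-$ and $\mathrm dJ$ vanish, and $a^{\hat C}\hat U^\rho=\theta n(\hat Q)\hat U$. So
\[
\mathrm d\hat U=\hat U\big((1-R)\sigma\hat Q\dd B-\theta n(\hat Q)\dd t\big).
\]
The coefficients are bounded, and $n\ge\nu>0$ on $[q_*,q^*]$ for some $\nu$. Hence $\hat U+\int_0^\cdot a^{\hat C}\hat U^\rho\dd t$ is a martingale and $\E[\hat U_T]\le\hat U_0e^{-\theta\nu T}$. Letting $T\to\infty$ in the martingale identity gives \eqref{eq:sdu}.

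For (b) and (c), take an admissible strategy which finances $C$, and add $\eps$ times the candidate. The sum starts from $(1+\eps)(x,\pi)$, consumes $C+\eps\hat C$, and satisfies the conditions for \eqref{eq:ito}. Call the associated process $U^\eps$. By \eqref{eq:mono} and homogeneity,
\begin{equation}\label{eq:two}
\frac{U_0^\eps}{1-R}\le\frac{((1+\eps)u(x,\pi))^{1-R}}{1-R},\qquad
\frac{U^\eps}{1-R}\ge\frac{\eps^{1-R}\hat U}{1-R}.
\end{equation}

(b) If $R<1$, then $a^C\le a^{C+\eps\hat C}$. So $U^\eps$ is a positive supersolution for $C$, and \eqref{eq:two} bounds its initial value.

(c) If $R>1$, then $a^{C+\eps\hat C}\le a^C$, so $W$ is a positive supersolution for $C+\eps\hat C$. The process $U^\eps$ is a subsolution for the same stream, and $U^\eps\le\eps^{1-R}\hat U$ by \eqref{eq:two}. By (a) and Proposition~\ref{prop:comp}, $W_0\ge U_0^\eps\ge((1+\eps)u(x,\pi))^{1-R}$. Let $\eps\downarrow0$.
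\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:bound}(a) and Corollary~\ref{cor:ident}, $\hat C$ is eligible and $V^{\hat C}=\hat U/(1-R)$. Moreover $\hat U_0=u(x,\pi)^{1-R}=z^{1-R}n(q)^{-\theta S}$.

Let $C\in\sC^*(x,\pi)$. If $R<1$, then $(1-R)V_0^C$ is at most the initial value of any positive supersolution. This follows from \eqref{eq:inf} when $\theta\le1$, and from Proposition~\ref{prop:comp} when $\theta>1$. So Proposition~\ref{prop:bound}(b) gives $(1-R)V_0^C\le\hat U_0$. If $R>1$, then Remark~\ref{rem:pos} and Proposition~\ref{prop:bound}(c) give $(1-R)V_0^C\ge\hat U_0$. In both cases $V_0^C\le V_0^{\hat C}$.
\end{proof}

\subsection{The ill-posed case}

\begin{proof}[Proof of Theorem~\ref{thm:ill}]
Fix $\eps>0$. We apply Proposition~\ref{prop:bound} to an auxiliary problem, with discount rate $\delta'\ge\delta$ and cost $\xi'=e^{L(n_0)}>1$, for which \eqref{eq:H} holds. Raising $\delta$ to $\delta'$ adds the constant $(\delta'-\delta)/S$ to $m$. Note that a strategy remains admissible if the cost or the consumption is lowered.

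(a) We can arrange that $\xi'\ge\xi$ and $\min\{n(0),n(1)\}\le\eps$.
\begin{itemize}
\item If $m(0),m(1)>0$, then $\xi\le\ol\xi$. Keep $\delta'=\delta$, take a feasible $n_0\le\eps$, and use Lemma~\ref{lem:L}(b).
\item Otherwise raise $\delta$ until $\min\{m(0),m(1)\}=\eps$, and use Lemma~\ref{lem:L}(a) to obtain $\xi'\ge\xi$. By Lemma~\ref{lem:ivp}, $n\le m$ at $0$ and at $1$.
\end{itemize}
Let $x'=x+\pi^+-\xi\pi^->0$. In the original market the agent can move at time zero to $(x',0)$, where $q=0$, or to $(0,x'/\xi)$, where $q=1$. At one of these positions the auxiliary function $u$ is at least $(x'/\xi)\eps^{-1/\beta}$. Let $\hat C$ be the auxiliary candidate started there, and put
\[
C_t=e^{-(\delta'-\delta)t/(1-S)}\hat C_t\le\hat C_t.
\]
Then $C$ is attainable in the original market. Equation \eqref{eq:sdu} for $(\delta,C)$ is the same as for $(\delta',\hat C)$. By Proposition~\ref{prop:bound}(a) and Corollary~\ref{cor:ident}, $C\in\sC^*(x,\pi)$ and $(1-R)V_0^C\ge(x'/\xi)^{1-R}\eps^{-\theta S}$. Let $\eps\downarrow0$.

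(b) We can arrange that $1<\xi'\le\xi$ and $n_0\le\eps$.
\begin{itemize}
\item If $m(q_M)>0$, then $1<\ol\xi\le\xi<\infty$, and hence $m(0)<0$. Keep $\delta'=\delta$, take $n_0$ small, and use Lemma~\ref{lem:L}(b).
\item Otherwise raise $\delta$ until $m(q_M)=\eps$. The new threshold exceeds one, so \eqref{eq:H} can be satisfied with some $\xi'\in(1,\xi]$. By Lemma~\ref{lem:L}(c), $n_0<\eps$.
\end{itemize}
Let $C$ be attainable in the original market. Then it is attainable in the auxiliary market from $(x',0)$, where now $x'=|x|+\xi|\pi|$. A positive supersolution $W$ for $(\delta,C)$ is also one for $(\delta',C)$. Proposition~\ref{prop:bound}(c) then gives
\[
W_0\ge u(x',0)^{1-R}=(x')^{1-R}n_0^{-\theta S}\ge(x')^{1-R}\eps^{-\theta S}.
\]
Since $\eps$ is arbitrary and $W_0$ is finite, no such $W$ exists. The remaining assertions follow from Remark~\ref{rem:pos} and \eqref{eq:inf}.
\end{proof}

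{\small
\begin{thebibliography}{99}

\bibitem{BL} E.~Bayraktar and E.~Lawless, \emph{Infinite horizon optimal consumption: intertemporal hedging under Epstein--Zin preferences}, arXiv:2606.02945, 2026.

\bibitem{BO} H.~Brezis and L.~Oswald, \emph{Remarks on sublinear elliptic equations}, Nonlinear Anal. \textbf{10} (1986), 55--64.

\bibitem{CSZ} J.~H.~Choi, M.~S\^{\i}rbu and G.~\v{Z}itkovi\'c, \emph{Shadow prices and well-posedness in the problem of optimal investment and consumption with transaction costs}, SIAM J. Control Optim. \textbf{51} (2013), 4414--4449.

\bibitem{CL} E.~A.~Coddington and N.~Levinson, \emph{Theory of Ordinary Differential Equations}, McGraw-Hill, 1955.

\bibitem{DN} M.~H.~A.~Davis and A.~R.~Norman, \emph{Portfolio selection with transaction costs}, Math. Oper. Res. \textbf{15} (1990), 676--713.

\bibitem{DE} D.~Duffie and L.~G.~Epstein, \emph{Stochastic differential utility}, Econometrica \textbf{60} (1992), 353--394.

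\bibitem{EZ} L.~G.~Epstein and S.~E.~Zin, \emph{Substitution, risk aversion, and the temporal behavior of consumption and asset returns: a theoretical framework}, Econometrica \textbf{57} (1989), 937--969.

\bibitem{HHJ0} M.~Herdegen, D.~Hobson and J.~Jerome, \emph{An elementary approach to the Merton problem}, Math. Finance \textbf{31} (2021), 1218--1239.

\bibitem{HHJ2} M.~Herdegen, D.~Hobson and J.~Jerome, \emph{The infinite-horizon investment--consumption problem for Epstein--Zin stochastic differential utility. II: Existence, uniqueness and verification for $\vartheta\in(0,1)$}, Finance Stoch. \textbf{27} (2023), 159--188.

\bibitem{HHJ3} M.~Herdegen, D.~Hobson and J.~Jerome, \emph{Proper solutions for Epstein--Zin stochastic differential utility}, arXiv:2112.06708.

\bibitem{HHT} M.~Herdegen, D.~Hobson and A.~S.~L.~Tse, \emph{Portfolio optimization under transaction costs with recursive preferences}, arXiv:2402.08387, 2024.

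\bibitem{HTZ} D.~Hobson, A.~S.~L.~Tse and Y.~Zhu, \emph{Optimal consumption and investment under transaction costs}, Math. Finance \textbf{29} (2019), 483--506; arXiv:1612.00720.

\bibitem{JKO} J.~Jeon, T.~Kim and J.~Oh, \emph{Optimal consumption and trading with CRRA utility and proportional costs on two stocks}, arXiv:2612.21309, 2026.

\bibitem{MC} M.~J.~P.~Magill and G.~M.~Constantinides, \emph{Portfolio selection with transactions costs}, J. Econom. Theory \textbf{13} (1976), 245--263.

\bibitem{MMS} Y.~Melnyk, J.~Muhle-Karbe and F.~T.~Seifried, \emph{Lifetime investment and consumption with recursive preferences and small transaction costs}, Math. Finance \textbf{30} (2020), 1135--1167.

\bibitem{Merton} R.~C.~Merton, \emph{Lifetime portfolio selection under uncertainty: the continuous-time case}, Rev. Econom. Statist. \textbf{51} (1969), 247--257.

\bibitem{SS} S.~E.~Shreve and H.~M.~Soner, \emph{Optimal investment and consumption with transaction costs}, Ann. Appl. Probab. \textbf{4} (1994), 609--692.

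\bibitem{Tai} H.~M.~Tai, \emph{Consumption and investment in incomplete markets with Epstein--Zin preferences in infinite horizon}, arXiv:2607.17557, 2026.

\bibitem{Tanaka} H.~Tanaka, \emph{Stochastic differential equations with reflecting boundary condition in convex regions}, Hiroshima Math. J. \textbf{9} (1979), 163--177.

\end{thebibliography}
}

\end{document}
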